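# Memory Lower Bounds for Minimax Optimization with Application to Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training (AT) minimizes over a model and maximizes over one perturbation per training example. Standard AT algorithms discard each perturbation after use. Kim and Seo (2022) store all of them, obtain the rate $O(1/K)$ under the weak Minty condition, and attribute the gain to this storage. We prove that the storage is unavoidable in the worst case, even for arbitrary randomized algorithms that only have to output the model. Consider $n$ perturbations of dimension $d$, smoothness $L$ and weak Minty parameter $\rho$. For every fixed $\rho L\in(1,2)$, there are problems that take $\mathrm{poly}(n)$ gradient queries, up to logarithms, when the perturbations are stored, but $e^{\Omega(d)}$ queries with $o(nd/\log n)$ bits of memory. The same exponential gap holds for unconstrained AT with an objective that is strongly convex in the model. For every $\rho\ge0$, a memory of $o(nd)$ bits limits the rate to $1/K^{1/2}$. A method that stores past models instead of perturbations attains this exponent.

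## 1 INTRODUCTION

Adversarial training (AT) fits a model $w\in\mathbb R^m$ to $n$ examples, each attacked by its own perturbation $\delta_i\in\mathbb B=[-\epsilon,\epsilon]^d$. If $\ell_i$ denotes the loss on the $i$th perturbed example, the problem is

$$\min_w\ \max_{\delta\in\mathbb B^n}\ \frac1n\sum_{i=1}^n\ell_i(w,\delta_i).\tag{1}$$

PGD AT (Madry et al., 2018), DAT (Wang et al., 2019) and YOPO (Zhang et al., 2019) compute a fresh perturbation whenever they visit an example. Their memory holds a model and one batch. Kim and Seo (2022) instead keep all $nd$ coordinates of $\delta$. They study the template

$$\min_w\ \max_{\delta\in\mathbb B^n}\ f(w)+\phi(w,\delta),\qquad \phi(w,\delta)=\sum_{i=1}^n\phi_i(w,\delta_i),\tag{2}$$

where $f$ is convex and $\phi$ is smooth and nonconvex-nonconcave. Under a weak Minty variational inequality (MVI), their semi-implicit hybrid gradient methods (SI-HGs) reduce the squared stationarity residual at the rate $O(1/K)$.

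In their Section 6.3, Kim and Seo acknowledge the cost of storing $\delta$ and credit this storage for the better rate. Upper bounds cannot establish that claim. Only $w$ is wanted in the end, and each gradient involves a single $\delta_i$. A different algorithm might therefore compress the perturbations, or recompute them when needed.

We show that neither works in general. Our contributions, summarized in Table 1, are the following.

- **An exponential gap.** For $1<\rho L<2$, algorithms that store $\delta$ have the rate $O(1/K)$ up to logarithms. With $c\,nd/\log n$ bits, exponentially many queries are necessary (Theorem 1).
- **A rate barrier for every $\rho$.** Even under the plain MVI, where SI-HGs apply, $c\,nd$ bits permit only the rate $1/K^{1/2}$ (Theorem 2). This exponent is attained without storing $\delta$ (Proposition 3).
- **Application to AT.** The exponential gap holds for (1) with unconstrained $w$ and an objective that is strongly convex in $w$ (Corollary 4).

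**Table 1.** Queries needed to reach squared residual $L^2D^2/K$, where $D$ bounds the distance to a solution. The lower bounds require the dimension conditions in the theorems.

| Assumption | Memory (bits) | Queries | Source |
|---|---|---|---|
| $\rho L<2$ | $\tilde O(m+nd)$ | $\tilde O(nK)$ | Alacaoglu et al. (2024); Proposition 3(a) |
| $1<\rho L<2$, $K\ge Cn^5$ | $\le c\,nd/\log n$ | $\ge e^{cd}$ | Theorem 1 |
| any $\rho\ge0$ | $\le c\,nd$ | $\ge c\,nK^2$ | Theorem 2 |
| $\rho L<2$ | $\tilde O(Km+d)$ | $\tilde O(nK^2)$ | Proposition 3(b) |

## 2 RELATED WORK

**Reusing perturbations.** Zheng et al. (2020) observed that carrying perturbations across epochs accelerates AT. The $O(1/K^{1/2})$ guarantees for DAT and YOPO need no such storage, but assume local strong concavity (Wang et al., 2019; Seidman et al., 2020). Similarly, Grazzi et al. (2023) showed that warm starts are unnecessary for optimal sample complexity in bilevel problems whose inner map is a contraction. We know of no earlier memory lower bound for (2).

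**Weak MVI.** The condition is due to Diakonikolas et al. (2021). In our normalization, Pethick et al. (2022) obtain the rate $O(1/K)$ for constrained problems with $\rho L<1$. Alacaoglu et al. (2024) extend it, up to logarithms, to $\rho L<2$. Without a structural assumption, exponentially many queries are needed regardless of memory (Bernasconi et al., 2026). Our instances are easy once enough memory is available.

**Memory-query tradeoffs.** Polynomial tradeoffs are known for nonsmooth convex optimization (Marsden et al., 2022; Chen and Peng, 2023; Menart et al., 2026), and exponential ones for feasibility problems (Blanchard, 2024; Yu and Blanchard, 2026). In those problems, an algorithm that stores one query point can run gradient descent, whose cost is polynomial in the inverse accuracy. Our gap is exponential at inverse-polynomial accuracy. It can hold for algorithms that store $\Omega(n/\log n)$ query points. The exponential bound of Raz (2016) for parity learning concerns a stream of samples, whereas our algorithms may revisit examples at will.

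**Techniques.** We hide random directions behind flat regions of a smooth function, following Carmon et al. (2020). We use a pebbling theorem of Paul et al. (1977). Lemma 5 adapts the extraction of a pebbling from an oracle transcript, which comes from cryptography (Dwork et al., 2005; Dziembowski et al., 2011; Alwen and Serbinenko, 2015). The new ingredient is a realization of any graph of in-degree two by a smooth, separable minimax problem that satisfies the weak MVI.

## 3 PRELIMINARIES

**Notations.** Let $z=(w,\delta)$ and $V(z)=(\nabla_w\phi(z),-\nabla_\delta\phi(z))$. Let $h(z)=f(w)+\mathbb I_{\mathbb B^n}(\delta)$, where $\mathbb I$ is the convex indicator function. The saddle subdifferential is $F=V+\partial h$, and $\|F(z)\|$ is the distance from $0$ to $F(z)$. We judge a model by

$$\operatorname{res}(w)=\inf_{\delta\in\mathbb B^n}\|F(w,\delta)\|.$$

An algorithm therefore never has to exhibit $\delta$.

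**Assumption 1.** The function $f$ is closed, convex and proper, with compact domain $W\ni0$. Each $\phi_i$ is continuously differentiable, and $\nabla\phi$ is $L$-Lipschitz on $Z=W\times\mathbb B^n$.

**Assumption 2.** There is $z^*\in Z$ with $\|z^*\|\le D$ and $0\in F(z^*)$ such that

$$\langle v,z-z^*\rangle\ge-\frac\rho2\|v\|^2\qquad\text{for all }z\in Z,\ v\in F(z).$$

Denote this class by $\mathcal P(L,\rho,D)$. The case $\rho=0$ is the MVI. For a target accuracy $\alpha$, put

$$K=L^2D^2/\alpha^2 .$$

Rescaling the variables or the objective preserves $\rho L$ and $K$. The particular values of $L$ and $\epsilon$ in our constructions are thus immaterial.

**Algorithms.** An *$(S,T)$-algorithm* knows $f$ and the parameters of the class. It has an $S$-bit state, initially zero, and makes $T$ queries. A query $(i,w,\delta_i)\in[n]\times W\times\mathbb B$ returns the value and gradient of $\phi_i$.

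Each query, and the final output $w\in W$, is an arbitrary function of the state, the time and a random seed. The next state is an arbitrary function of these and the answer. The seed and all computation between queries are free. The algorithm *succeeds* if $\operatorname{res}(w)\le\alpha$.

With batch size $B$, PGD AT and DAT keep $O(m+Bd)$ machine words between queries.

## 4 MEMORY LOWER BOUNDS

We state the results here and prove them in Appendix A.

**Theorem 1.** *For every $\kappa\in(1,2)$ there are $c,C>0$ with the following property. Let $n\ge C$, $d\ge C\log n$ and $m\ge\max\{Cn,d\}$. There are a class $\mathcal P(L,\rho,D)$ with $\rho L=\kappa$, an accuracy $\alpha$ with $K\le Cn^5$, and a distribution over the class on which every $(S,T)$-algorithm with*

$$S\le\frac{c\,nd}{\log n},\qquad T\le e^{cd}$$

*succeeds with probability at most $e^{-cd}$.*

For example, take $m=d$ and $n=\lceil\log^3d\rceil$. An algorithm that stores $\delta$ needs $\mathrm{polylog}(d)$ queries. An algorithm with $O(m+d)$ words of $O(\log d)$ bits needs $e^{\Omega(d)}$.

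**Idea of the proof.** The examples are the vertices of a directed acyclic graph. Each edge has a secret *message* in model space and a secret *slot key* in the perturbation of its head. An example emits its outgoing messages only when its perturbation contains all of its slot keys. A slot key becomes visible only when the model carries the corresponding message.

At any $\delta$, one part of the model is pushed to request the first missing edge. Another part is then pushed toward that edge's message. These movements lead away from $z^*$, but the weak MVI tolerates them when $\rho L>1$. The model can carry only a bounded number of messages at once, so intermediate results have to be stored. A successful run therefore yields a pebbling of the graph.

The second theorem needs no slack in the MVI.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $K\ge C$, $d\ge CK\log(nK)$ and $m\ge CnK\log(nK)$. There are a class $\mathcal P(L,0,D)$, an accuracy $\alpha=LD/\sqrt K$, and a distribution over the class on which an $(S,T)$-algorithm succeeds with probability at most $1/10$ if either*

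$$T\le c\,nK,\qquad\text{or}\qquad S\le c\,nd\ \text{ and }\ T\le c\,nK^2 .$$

Thus, after $P$ passes over the data with $c\,nd$ bits, the worst-case squared residual is $\Omega(L^2D^2/\sqrt P)$.

For comparison we record two upper bounds. Part (a) is a finite-precision version of the relaxed proximal point method analyzed by Alacaoglu et al. (2024). The notation $\tilde O$ hides constants depending on $\kappa$. It also hides polylogarithms of $n,m,d,K$ and of given bounds on $L\operatorname{diam}(Z)/\alpha$ and $\sup\|\nabla\phi_i\|/\alpha$. On our instances these bounds are polynomial in $n,m,d,K$.

**Proposition 3.** *Fix $\kappa\in[0,2)$, and let $\rho L\le\kappa$ and $K\ge1$. Deterministic algorithms succeed on $\mathcal P(L,\rho,D)$ with*

*(a) $S=\tilde O(m+nd)$ and $T=\tilde O(nK)$;*

*(b) $S=\tilde O(Km+d)$ and $T=\tilde O(nK^2)$.*

By (a), the memory thresholds in both theorems are optimal up to logarithms when $m\le nd$. When $d\ge Km$ and $n$ exceeds a polylogarithmic factor, (b) uses fewer than $c\,nd$ bits. In that regime, the query complexity is $\tilde\Theta(nK^2)$ for all memory sizes from $\tilde O(d)$ to $c\,nd$. It drops to $\tilde\Theta(nK)$ at $\tilde O(nd)$ bits.

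### 4.1 Applying the Lower Bound to AT

The constraint on $w$ in Theorem 1 can be removed if we assume strong convexity in place of the weak MVI. In the next statement $f=0$, and any $w\in\mathbb R^m$ may be queried.

**Corollary 4.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $d\ge C\log n$ and $m\ge\max\{Cn,d\}$. There is a distribution over problems (1) such that:*

1. *Every $\ell_i$ is $Cn^5$-smooth, and the objective is $1$-strongly convex in $w$.*
2. *Every algorithm with $S\le c\,nd/\log n$ and $T\le e^{cd}$ achieves $\operatorname{res}(w)\le c/n$ with probability at most $e^{-cd}$.*

These problems are also easy when $\delta$ is stored. The minimum over $w$ is a function of $\delta$ whose smoothness and oscillation are polynomial in $n$. Projected gradient ascent on it needs $\mathrm{poly}(n)$ steps. This is the standard argument for nonconvex-strongly-concave problems with the players exchanged (see Lin et al., 2020).

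## 5 A DISCUSSION ON THE LIMITATIONS

### 5.1 Range of Parameters

We prove the exponential bound only for $\rho L>1$. For $\rho L\le1$, which contains the range of SI-HGs, we prove the quadratic gap of Theorem 2. Whether $\tilde O(m+d)$ bits allow a polynomial number of queries in that range remains open. We have not optimized the exponent in $K\le Cn^5$.

### 5.2 Worst-Case Losses

Our losses are constructed functions accessed through an oracle. The results rule out guarantees based only on the stated assumptions. They do not show that PGD AT fails on a particular network, and they are consistent with guarantees that assume local strong concavity.

## 6 CONCLUSION

Under the assumptions of Kim and Seo, a general $O(1/K)$ guarantee requires $\Omega(nd)$ bits, a constant number per perturbation coordinate. Within the larger range where that rate is known to be attainable, reducing the memory by a further logarithmic factor makes the query complexity exponential.

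## A MISSING PROOFS

### A.1 Two lemmas on random keys

A *key of length $b$* is a uniformly random element of $\{\pm b^{-1/2}\}^b$. Consider an oracle determined by independent keys $(x_a)_{a\in\mathcal A}$. Call it *keyed with threshold $\vartheta$* if the following hold.

1. Each query determines, independently of the keys, a *probe* $\xi_a$ with $\|\xi_a\|\le1$ for every $a$. The query *hits* the set $\mathcal H=\{a:|\langle\xi_a,x_a\rangle|\ge\vartheta\}$.
2. The query and $\mathcal H$ determine a set $\mathcal R\subseteq\mathcal A$ of *revealed* keys.
3. The answer is a fixed function of the query, $\mathcal H$ and $(x_a)_{a\in\mathcal H\cup\mathcal R}$.

Extend the function in item 3 arbitrarily to inconsistent arguments. Treat the output $w$ as a query $(1,w,0)$ at time $T+1$. Let $\mathcal H_t,\mathcal R_t$ be the sets at time $t$.

For $0\le t\le T$, define the set $\mathcal M_t$ of *remembered* keys as follows. A key $a$ belongs to $\mathcal M_t$ if there is a time $t'>t$ with $a\in\mathcal H_{t'}\cup\mathcal R_{t'}$, and $a\in\mathcal H_{t'}$ at the first such time. By definition,

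$$\mathcal H_{t+1}\subseteq\mathcal M_t\quad(t\le T),\qquad \mathcal M_{t+1}\subseteq\mathcal M_t\cup\mathcal R_{t+1}\quad(t<T).\tag{3}$$

**Lemma 5.** *Suppose all keys in $\mathcal A'\subseteq\mathcal A$ have length at least $b$. Put $\gamma=\vartheta^2b/4$ and assume $2|\mathcal A|(T+1)\le e^\gamma$. For every $(S,T)$-algorithm and integer $j\ge1$,*

$$\Pr[\mathcal M_0\cap\mathcal A'\ne\emptyset]\le e^{-\gamma},\qquad \Pr\big[\exists t:|\mathcal M_t\cap\mathcal A'|\ge j\big]\le(T+1)2^Se^{-j\gamma}.$$

*Proof.* Fix the seed, a time $t$ and a state $\mu$. Also fix distinct $a_1,\dots,a_j\in\mathcal A'$ and times $t<t_1\le\dots\le t_j\le T+1$.

Run the algorithm from state $\mu$ at time $t$ against a modified oracle. For each $l$, at all times before $t_l$, this oracle deletes $a_l$ from $\mathcal H$ and uses a fixed vector in place of $x_{a_l}$. In this run, the query at time $t_l$ does not depend on $x_{a_l},\dots,x_{a_j}$.

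Condition on the other keys and expose $x_{a_1},\dots,x_{a_j}$ in order. By Hoeffding's inequality, the query at time $t_l$ hits $a_l$ with conditional probability at most $2e^{-\vartheta^2b/2}=2e^{-2\gamma}$. All $j$ hits therefore occur with probability at most $(2e^{-2\gamma})^j$.

Now suppose that the true run has state $\mu$ at time $t$, and that each $a_l$ lies in $\mathcal M_t$ and is next hit at time $t_l$. Then $a_l$ is neither hit nor revealed strictly between $t$ and $t_l$. By induction on time the two runs coincide, so all $j$ hits occur in the modified run.

There are at most $(|\mathcal A|(T+1))^j$ choices of keys and times. This gives probability at most $e^{-j\gamma}$ for each pair $(t,\mu)$. Summing over the pairs proves the second bound. At $t=0$ there is only one state, and $j=1$ gives the first. ∎

**Lemma 6.** *Let $x\in\{\pm b^{-1/2}\}^b$, and let $\xi$ lie in the cube $[-Rb^{-1/2},Rb^{-1/2}]^b$ with $\langle\xi,x\rangle\le R/2$. If $g$ is in the normal cone of the cube at $\xi$, then $\|g-\beta x\|\ge\beta/2$ for all $\beta\ge0$.*

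*Proof.* If $\xi$ agrees with $Rx$ on a fraction $\theta$ of the coordinates, then $\langle\xi,x\rangle\ge(2\theta-1)R$. Hence $\theta\le3/4$. On every other coordinate $l$, we have $g_lx_l\le0$. ∎

For both constructions, fix a smooth nondecreasing $\sigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.

### A.2 Proof of Theorem 1

Constants in this subsection may depend on $\kappa$. Define $r\in(0,1/20)$ by

$$\rho=L=\sqrt\kappa=1+10r.$$

**The graph.** The pebble game on a directed acyclic graph starts with no pebbles. A pebble may be placed on a vertex when all of its predecessors carry pebbles, and may be removed at any time. We use the following result, padded with isolated vertices if necessary.

> **Theorem (Paul, Tarjan and Celoni, 1977).** There is $c_0>0$ such that, for all large $n$, some directed acyclic graph on $n$ vertices with in-degree at most two has a vertex $i_\star$ that cannot be pebbled with fewer than $c_0n/\log n$ pebbles.

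Identify the vertices with the examples. Number the edges $1,\dots,N$, with $N\le2n$, according to a topological order of their tails. Then the edges entering a vertex precede those leaving it.

**Variables and keys.** Let $m_0=\lfloor m/3\rfloor$ and write $w=(\lambda,p,q)\in\mathbb R^N\times\mathbb R^{m_0}\times\mathbb R^{m_0}$. Any remaining coordinates of $w$ are constrained to zero. Set

$$W=\Big\{\lambda\ge0,\ \sum_e\lambda_e\le1,\ \|p\|\le r,\ \|q\|\le r\Big\},\qquad f(w)=\tfrac32\|w\|^2+\mathbb I_W(w).$$

Let $b=\lfloor d/2\rfloor$ and $\epsilon=R/\sqrt b$, where $R=C_1n\ge2$ and $C_1$ is chosen in Lemma 7. Give each edge $e$ entering $i$ its own group $\delta_{[e]}$ of $b$ coordinates of $\delta_i$.

Draw independent keys $x_e$ of length $b$ and $y_e$ of length $m_0$ for every edge. Draw one more key $y_\star$ of length $m_0$. Put

$$s_e=\langle\delta_{[e]},x_e\rangle/R\in[-1,1],\qquad p_e=\langle p,y_e\rangle,\qquad \pi_i=\prod_{e\text{ entering }i}\sigma(s_e).$$

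Let $Y$ be the matrix with columns $y_1,\dots,y_N$. An $m_0\times N$ random sign matrix has norm at most $\sqrt{m_0}+C'\sqrt N+t$ with probability at least $1-2e^{-c't^2}$, for absolute constants $c',C'$ (Vershynin, 2012, Theorem 5.39). Since $m\ge Cn$, the event

$$\|Y\|\le1+r\tag{4}$$

has probability at least $1/2$. The hard distribution is obtained by conditioning on (4).

**The objective.** Let $\psi(t)=\sigma(t/r^2)$. Choose $\zeta\in(0,1/4)$ with $16\zeta\|\psi''\|_\infty\le r$. Choose smooth nondecreasing functions $\tau$ and $\chi$ as follows:

- $\tau$ is odd, $|\tau|\le4\zeta$, and $\tau'=2$ on $[-\zeta,\zeta]$.
- $\chi=0$ on $[-\zeta/2,\zeta/2]$, and $\chi'(s)=2+\|\sigma'\|_\infty$ for $|s|\ge\zeta$.

With priorities $\beta_e=10(N+1-e)$, define

$$\begin{aligned}\phi_i={}&\sum_{e\text{ entering }i}\Big[\lambda_e\big(1-\beta_e(1-\sigma(s_e))\big)+\psi(p_e)\tau(s_e)+\chi(s_e)\Big]\\&-\pi_i\Big[\sum_{e\text{ leaving }i}\lambda_ep_e+\mathbf 1_{\{i=i_\star\}}\langle q,y_\star\rangle\Big].\end{aligned}\tag{5}$$

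The three terms in the first line request a missing edge, receive its message, and complete its slot. The second line sends messages. Note that $\phi_i$ depends only on $(w,\delta_i)$.

Let $w^*=(0,0,ry_\star)$ and $\delta^*_{[e]}=Rx_e$, with unused coordinates zero. Take $D^2=3nR^2\ge\|z^*\|^2$ and $\alpha=1/(2R)$. Then $K=O(n^5)$.

**Lemma 7.** *Assume (4), and let $C_1$ be large enough. For $\|w\|\le4$ and $\delta\in\mathbb B^n$, we have $\|\nabla^2_{ww}\phi\|\le1+2r$ and $\|\nabla^2\phi\|\le L$. On $Z$, the vector $E=\nabla_p\sum_e\psi(p_e)\tau(s_e)$ satisfies $\|E\|\le r$.*

*Proof.* Two parts of $\phi$ are nonlinear in $w$. The part bilinear in $(\lambda,p)$ has Hessian norm at most $\|Y\|\le1+r$. The part $\sum_e\psi(p_e)\tau(s_e)$ has Hessian $Y\operatorname{diag}(\psi''(p_e)\tau(s_e))Y^\top$ in $p$, of norm at most $16\zeta\|\psi''\|_\infty\le r$. Since $E=0$ at $p=0$, this also bounds $E$.

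Next regard $\phi$ as a function of $(w,s)$. The request terms act on disjoint pairs $(\lambda_e,s_e)$, so their total Hessian has norm $O(n)$. There are $O(n)$ other terms, each with Hessian norm $O(1)$. The linear map $\delta\mapsto s$ has norm $1/R$. Hence the blocks of $\nabla^2\phi$ involving $\delta$ have total norm $O(n/R)$, which is at most $r$ for large $C_1$. ∎

**Lemma 8.** *Assume (4). Then Assumption 2 holds. Moreover, $\operatorname{res}(w)\le\alpha$ implies $\langle q,y_\star\rangle\ge r^2/2$.*

*Proof.* Fix $z\in Z$ and $v\in F(z)$. Let $\partial_e\phi$ denote the derivative with respect to $s_e$. The second bracket in (5) has absolute value at most $2r\le1$, so

$$\partial_e\phi\ge\psi(p_e)\tau'(s_e)+\chi'(s_e)-\sigma'(s_e).$$

Since $\sigma'$ is supported in $[1/4,1/2]$, we always have $\partial_e\phi\ge0$. Furthermore, $\partial_e\phi\ge2$ if $|s_e|\ge\zeta$ or $p_e\ge r^2/2$.

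Call an edge *full* if $s_e>1/2$. Call it *empty* if $|s_e|<\zeta$ and $p_e<r^2/2$. Otherwise call it *active*. An active edge has $s_e\le1/2$ and $\partial_e\phi\ge2$.

Normal vectors have nonnegative inner product with $\delta-\delta^*$. Therefore

$$\langle v_\delta,\delta-\delta^*\rangle\ge\sum_e(1-s_e)\,\partial_e\phi\ge0.\tag{6}$$

The contribution of $w$ to the weak MVI is

$$J=\langle v_w,w-w^*\rangle+\frac\rho2\|v_w\|^2=\frac{\|\rho v_w+w-w^*\|^2-\|w-w^*\|^2}{2\rho}.$$

We have $\|w-w^*\|^2\le1+5r^2\le(1+r)^2\le2$. Thus $J\ge-1$ always, and

$$\|\rho v_w+w-w^*\|\ge1+r\quad\Longrightarrow\quad J\ge0.\tag{7}$$

We also need one fact about the ball constraints. The $p$-component of a subgradient of $f$ is $\nu p$, where $\nu=3$ if $\|p\|<r$ and $\nu\ge3$ if $\|p\|=r$. For a unit vector $y$,

$$\langle p,y\rangle<r^2/2\quad\Longrightarrow\quad\|\nu p-y\|\ge1-3r.\tag{8}$$

In the interior this is the triangle inequality. On the boundary, $\|\nu p-y\|^2\ge1+(\nu^2-\nu)r^2\ge1$. The same fact holds for $q$.

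*Case 1: some edge is active.* The sum in (6) is at least $1$ and $J\ge-1$, so the weak MVI holds. Lemma 6 gives $\|v\|\ge1/R$.

*Case 2: no edge is active and some edge is empty.* Let $e$ be the first empty edge. All edges entering its tail $i$ are full, so $\pi_i=1$. The vector $g=\nabla_\lambda\phi+3\lambda$ has entries

$$g_{e'}=\big(1+3\lambda_{e'}-\pi_{\mathrm{tail}(e')}\,p_{e'}\big)-\beta_{e'}\mathbf 1_{\{e'\text{ empty}\}},$$

and the expression in parentheses lies in $[0,5]$. Consequently $g_e\le-5$, and $g_e-g_{e'}\le-5$ for every $e'\ne e$. Write $\mathbf u_e$ for the $e$th standard basis vector.

Suppose $\lambda\ne\mathbf u_e$. Then either $\mathbf u_e$ or some $\mathbf u_e-\mathbf u_{e'}$ with $e'\ne e$ is a feasible direction at $\lambda$. Its inner product with $v_\lambda$ is at most $-5$. Hence $\|v_w\|\ge5/\sqrt2>3$, and (7) applies.

Suppose $\lambda=\mathbf u_e$. Then $v_p=\nu p-y_e+E$. Since $e$ is empty, (8) and Lemma 7 give $\|v_p\|\ge1-4r$. It follows that

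$$\|\rho v_p+p\|\ge(1+10r)(1-4r)-r\ge1+r,$$

so (7) applies again. This step is the reason we need $\rho L>1$.

In both subcases the weak MVI holds and $\|v\|\ge1/2$.

*Case 3: every edge is full.* Dropping nonnegative terms, we obtain

$$\langle v_w,w-w^*\rangle\ge\sum_e\lambda_e(1-2p_e)+\sum_e\psi'(p_e)\,p_e\,\tau(s_e)+\langle3q-y_\star,q-ry_\star\rangle.$$

Both sums are nonnegative. The last term equals $3\|q-ry_\star\|^2+(1-3r)(r-\langle q,y_\star\rangle)\ge0$. Together with (6), this gives the weak MVI. Also $v_q=\nu q-y_\star$, so (8) gives $\|v\|\ge1/2$ unless $\langle q,y_\star\rangle\ge r^2/2$.

Since $\alpha<1/R\le1/2$, the three cases prove the claim about $\operatorname{res}$.

Finally, at $z^*$ the gradient of $\phi+\frac32\|w\|^2$ in $w$ is $(\mathbf 1,0,-(1-3r)y_\star)$. Its negative is normal to $W$ at $w^*$. The gradient in $\delta_{[e]}$ is a nonnegative multiple of $x_e$, which is normal to the cube at $Rx_e$. Thus $0\in F(z^*)$. ∎

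**The oracle is keyed.** We allow all queries with $\|w\|\le4$, as this is needed for Corollary 4. For a query to example $i$, use the following probes:

- for $x_e$, the probe is $\delta_{[e]}/R$ if $e$ enters $i$, and zero otherwise;
- for $y_e$, the probe is $p/4$;
- for $y_\star$, the probe is $q/4$.

Let $\vartheta=\min\{\zeta/2,r^2/16\}$. Regard $y_\star$ as the message of an extra edge leaving $i_\star$. A query to $i$ reveals keys by two rules:

- **(R1)** If $e$ enters $i$ and $y_e$ is hit, then $x_e$ is revealed.
- **(R2)** If $x_{e'}$ is hit for every $e'$ entering $i$, then $y_e$ is revealed for every $e$ leaving $i$.

If $e$ enters $i$ and $x_e$ is not hit, then $\sigma(s_e)$, $\chi(s_e)$ and $\pi_i$ vanish near the query. If $y_e$ is not hit, then $\psi(p_e)$ vanishes near the query. So, near the query, (5) involves only hit and revealed keys. This holds for all values of the keys, whether or not (4) holds.

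**Reduction to pebbling.** All keys have length at least $d/4$. Apply Lemma 5 to the unconditioned keys, with $\gamma=\vartheta^2d/16$ and $j=\lceil c_0n/(2\log n)\rceil$. For small $c$ and large $C$, its hypothesis holds and $(T+1)2^Se^{-j\gamma}\le e^{-\gamma}$. After conditioning on (4), with probability at least $1-4e^{-\gamma}$,

$$\mathcal M_0=\emptyset\qquad\text{and}\qquad|\mathcal M_t|<\frac{c_0n}{2\log n}\quad\text{for all }t.\tag{9}$$

Suppose that (9) holds and the algorithm succeeds. Let $U_t$ be the set of tails of edges that have a key in $\mathcal M_t$. Then $U_0=\emptyset$. By Lemma 8 the output hits $y_\star$, so $i_\star\in U_T$ by (3).

Consider a vertex $i\in U_{t+1}\setminus U_t$. By (3), a key of some edge $e$ leaving $i$ is revealed at time $t+1$. Rule (R1) would require $y_e\in\mathcal H_{t+1}\subseteq\mathcal M_t$, which would put $i$ in $U_t$. So (R2) applies. Hence $x_{e'}\in\mathcal M_t$ for every $e'$ entering $i$, and all predecessors of $i$ lie in $U_t$.

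We can therefore pass from $U_t$ to $U_{t+1}$ by legal moves, first placing the new pebbles and then removing the old ones. This pebbles $i_\star$ with at most $\max_t(|U_t|+|U_{t+1}|)<c_0n/\log n$ pebbles, a contradiction. The success probability is thus at most $4e^{-\gamma}\le e^{-cd}$. ∎

### A.3 Proof of Theorem 2

**Construction.** Let $k\ge16$ be an integer, fixed below. For $i\in[n]$ and each *level* $j\in[2k]$, choose disjoint coordinate groups $z_{ij}$:

- for $j\le k$, a group of $b_\delta=\lfloor d/k\rfloor$ coordinates of $\delta_i$;
- for $j>k$, a group of $b_w=\lfloor m/(nk)\rfloor$ coordinates of $w$.

Let $\epsilon=b_\delta^{-1/2}$, and let $f$ be the indicator of $[-b_w^{-1/2},b_w^{-1/2}]^m$. Draw independent keys $x_{ij}$ of the corresponding lengths, and put $u_{ij}=\langle z_{ij},x_{ij}\rangle\in[-1,1]$.

Let $\bar\sigma=1-\sigma$. Let $\omega$ be smooth, bounded and nonincreasing, with $\omega'=-1$ on $[-1/8,1/8]$ and $\omega=0$ on $[1/4,\infty)$. Let $\chi$ now be smooth and nondecreasing, with $\chi=0$ on $[-1/16,1/16]$ and $\chi'(u)=M$ for $|u|\ge1/8$. The constant $M$ is fixed below. Define

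$$A_{ij}=\sum_{l<j}\bar\sigma(u_{il}),\qquad B_j=\begin{cases}\frac1n\sum_{i=1}^n\bar\sigma(u_{i,j-1}),&j\ge k+2,\\0,&j\le k+1.\end{cases}$$

With $\varsigma_j=1$ for $j\le k$ and $\varsigma_j=-1$ for $j>k$, set

$$\Gamma_{ij}=\bar\sigma(A_{ij})\,\bar\sigma(B_j)\,\omega(u_{ij}),\qquad \phi_i=\sum_{j=1}^{2k}\varsigma_j\big(\chi(u_{ij})-\Gamma_{ij}\big).$$

**Smoothness.** Fix a point and an index $i$. Let $j$ be the first level with $u_{ij}\le1/4$, if one exists. Every other $\Gamma_{il}$ vanishes nearby, since $\omega(u_{il})=0$ nearby for earlier levels and $A_{il}\ge1$ for later ones. If $A_{ij}>1/2$, then $\Gamma_{ij}$ also vanishes nearby.

Otherwise, use the inequality $(\bar\sigma')^2\le2\|\sigma''\|_\infty\bar\sigma$, which holds because $\bar\sigma\ge0$. It gives $\|\nabla A_{ij}\|=O(1)$. We also have

$$\|\nabla^2A_{ij}\|=O(1),\qquad\|\nabla B_j\|=O(n^{-1/2}),\qquad\|\nabla^2B_j\|=O(1/n).$$

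Along a direction $\xi=(\xi_{il})$ in the variables $u$, the second derivative of $\Gamma_{ij}$ is therefore $O(\sum_l\xi_{il}^2+\|\xi\|^2/n)$. Summing over $i$ gives $O(\|\xi\|^2)$. The terms involving $\chi$ have a diagonal Hessian, and the map $z\mapsto u$ has norm one. Thus $L$ is an absolute constant once $M$ is.

**The MVI.** Differentiation gives

$$g_{ij}:=\varsigma_j\frac{\partial\phi}{\partial u_{ij}}=\chi'(u_{ij})-\bar\sigma(A_{ij})\bar\sigma(B_j)\,\omega'(u_{ij})+e_{ij},$$

where $e_{ij}$ collects the derivatives through $\bar\sigma(u_{ij})$. The term $e_{ij}$ vanishes unless $u_{ij}\in[1/4,1/2]$. It contains at most one contribution of size $O(1)$ through the $A_{il}$, and at most $n$ contributions of size $O(1/n)$ through $B_{j+1}$. So $|e_{ij}|\le C_2$, with $C_2$ depending only on $\sigma$ and $\omega$.

Take $M=C_2+1$. Then $g_{ij}\ge0$ everywhere, and

$$A_{ij}\le1/4\ \text{ and }\ B_j\le1/4\quad\Longrightarrow\quad g_{ij}\ge1.\tag{10}$$

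The component of $V$ on the group $z_{ij}$ is $-g_{ij}x_{ij}$. Let $z^*_{ij}=x_{ij}$, with unused coordinates zero. Then $0\in F(z^*)$ and $\|z^*\|^2=2nk$. For all $z\in Z$ and $v\in F(z)$,

$$\langle v,z-z^*\rangle\ge\sum_{i,j}g_{ij}(1-u_{ij})\ge0.$$

Set $\alpha=\sqrt n/8$, $k=\lfloor K/(128L^2)\rfloor$ and $D=\alpha\sqrt K/L\ge\|z^*\|$.

**Approximate solutions.** Suppose $\operatorname{res}(w)\le\alpha$, and choose $\delta$ with $\|F(w,\delta)\|^2<n/32$. Call an example $i$ *bad* if $u_{ij}\le1/2$ and $g_{ij}\ge1$ for some $j$. By Lemma 6, fewer than $n/8$ examples are bad.

Every other example has $u_{ij}>1/2$ at all levels. If not, take the smallest level $j$ at which some example $i$ that is not bad has $u_{ij}\le1/2$. Then $A_{ij}=0$ and $B_j\le1/8$, so (10) makes $i$ bad, a contradiction. Hence

$$u_{i,2k}>1/2\quad\text{for more than }7n/8\text{ examples }i.\tag{11}$$

**The oracle is keyed.** Let $\vartheta=1/16$. The probe for $x_{ij}$ is $z_{ij}$ if that group is part of the query, and zero otherwise. For a group in the query whose key is not hit, $\chi(u_{ij})=0$ and $\bar\sigma(u_{ij})=1$ nearby.

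For a query to example $i$, let $j$ be the first level at which $x_{ij}$ is not hit, if one exists. All $\Gamma_{il}$ with $l>j$ vanish nearby. So does $\Gamma_{ij}$ if $j\ge k+2$ and at most $n/2$ keys of level $j-1$ are hit. Otherwise we declare $x_{ij}$ revealed. The answer then depends only on hit and revealed keys, and each query reveals at most one key.

**Counting queries.** We may assume $T\le nk^2/4$. For large $C$, the dimension conditions allow us to apply Lemma 5 to all keys. It gives $\mathcal M_0=\emptyset$ with probability at least $19/20$. On this event, every key is revealed strictly before it is first hit.

Suppose this event holds and the algorithm succeeds. Put $t_{2k+1}=T+1$. For $k<l\le2k$, let $t_l$ be the first time at which a key of level $l$ is revealed.

The query at time $t_{l+1}$ hits more than $n/2$ keys of level $l$. For $l=2k$ this follows from (11), and for smaller $l$ from the reveal rule. By downward induction, all $t_l$ exist, and these keys are revealed during $I_l=[t_l,t_{l+1})$. The $k$ intervals are disjoint and each contains more than $n/2$ queries. Thus $T>nk/2$, which proves the first claim.

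For the second claim, let $\mathcal A'$ consist of the keys of levels at most $k$. Apply Lemma 5 with $\gamma=\vartheta^2b_\delta/4$ and $j=\lceil nk/4\rceil\ge4$. We have $j\gamma\ge\vartheta^2nd/32$ and $T+1\le e^\gamma$. If $S\le c\,nd$ with $c$ small, then with probability at least $19/20$,

$$|\mathcal M_t\cap\mathcal A'|<nk/4\qquad\text{for all }t.$$

A query that reveals $x_{il}$, with $l>k$, hits all of $x_{i1},\dots,x_{ik}$. So more than $nk/2$ keys of $\mathcal A'$ are hit during $I_l$. Fewer than $nk/4$ of them lie in $\mathcal M_{t_l-1}$. Each of the others must be revealed during $I_l$, before its first hit in that interval.

Each $I_l$ therefore contains more than $nk/4$ queries, which contradicts $T\le nk^2/4$. The success probability is at most $1/10$. ∎

### A.4 Proof of Proposition 3

**(a)** Rescale the objective so that $L=1$. Let $\eta=(2+\kappa)/4<1$ and $\gamma=\eta-\kappa/2>0$. Start from $z=0$.

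Given $z$, the map $\xi\mapsto z-\eta V(\operatorname{prox}_{\eta h}\xi)$ is an $\eta$-contraction. Iterate it from $z$ a fixed number $\tilde O(1)$ of times, rounding each coordinate to $\tilde O(1)$ bits. This produces a stored vector $\xi$ such that $u=\operatorname{prox}_{\eta h}\xi$ satisfies

$$\|e\|\le\gamma\alpha/4,\qquad e:=\xi+\eta V(u)-z.$$

The exact point $u$ is a function of the state. Moreover, $v=(\xi-u)/\eta+V(u)$ belongs to $F(u)$, and $z-u=\eta v-e$.

Compute $\|v\|$ to within $\alpha/4$. If the result is at most $3\alpha/4$, output the $w$-part of $u$. Otherwise $\|v\|\ge\alpha/2$, and Assumption 2 gives

$$\langle v,z-z^*\rangle\ge\gamma\|v\|^2-\|e\|\|v\|\ge\tfrac\gamma2\|v\|^2.$$

Replacing $z$ by $z-\gamma v/2$ then decreases $\|z-z^*\|^2$ by at least $\gamma^2\alpha^2/16$. With $\tilde O(1)$ bits per coordinate, rounding loses at most half of this decrease. So $z$ stays within distance $D$ of $z^*$, and the method stops after $O(K)$ updates.

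Each evaluation of $V$ takes $n$ queries. The method stores a constant number of vectors of dimension $m+nd$.

**(b)** The proximal map acts separately on $w,\delta_1,\dots,\delta_n$. Hence the $\delta_i$-part of every vector in (a) is determined by the oracle for $\phi_i$ and the $w$-parts of the vectors $\xi$ computed so far.

Store these $\tilde O(K)$ vectors of dimension $m$, together with the $w$-part of $z$. To evaluate $\nabla_w\phi$ or $\|v\|^2$, process the examples one at a time. For each example, recompute its trajectory with $\tilde O(K)$ queries, add its contribution to a running sum, and discard it. This reproduces (a) with $\tilde O(Km+d)$ bits and $\tilde O(nK^2)$ queries. ∎

### A.5 Proof of Corollary 4

Use the instances of Appendix A.2 with $\kappa=3/2$. Let $\iota$ be a smooth radial map from $\mathbb R^m$ into $\{\|w\|\le4\}$ that is the identity on $\{\|w\|\le3\}$. Choose it with first and second derivatives bounded by an absolute constant.

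Let $G=O(n^2)$ bound the gradients and Hessians of $\phi(\iota(w),\delta)$ and of each of its summands. Put $\Lambda=2(G+3)^2/\alpha=O(n^5)$ and define

$$\Omega(w)=\tfrac32\|w\|^2+\tfrac\Lambda2\operatorname{dist}(w,W)^2+\tfrac\Lambda2(\|w\|-2)_+^2,$$

$$\ell_i(w,\delta_i)=n\,\phi_i(\iota(w),\delta_i)+\Omega(w).$$

Each $\ell_i$ is $O(n^5)$-smooth, and their average is $\phi(\iota(w),\delta)+\Omega(w)$.

For $\|w\|\le3$, Lemma 7 bounds the Hessian in $w$ of the first term by $2$. For $\|w\|\ge3$, the last term of $\Omega$ has Hessian at least $(\Lambda/3)I\succeq GI$. Both penalty terms are convex. The average is therefore $1$-strongly convex in $w$.

Suppose the new problem has residual at most $\alpha/2$ at $(w,\delta)$. Let $\bar w$ be the projection of $w$ onto $W$. Then

$$\nabla\Omega(w)=\nu w+\Lambda(w-\bar w)\qquad\text{for some }\nu\ge3.$$

Since $0\in W$, we have $\langle w,w-\bar w\rangle\ge0$. It follows that $\Lambda\|w-\bar w\|\le\|\nabla\Omega(w)\|\le G+1$.

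In particular $\|w\|<2$, so $\nu=3$ and $\iota$ is the identity near $w$. The vector $\Lambda(w-\bar w)$ is normal to $W$ at $\bar w$. For the original problem we obtain

$$\|F(\bar w,\delta)\|\le\alpha/2+(G+3)\|w-\bar w\|\le\alpha.$$

One query to $\phi_i$ at $(\iota(w),\delta_i)$ simulates a query to $\ell_i$, with no additional memory. An algorithm reaching accuracy $\alpha/3=\Theta(1/n)$ for the new problem thus yields one reaching accuracy $\alpha$ for the original problem. Its queries satisfy $\|w\|\le4$, so the lower bound of Appendix A.2 applies. ∎
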